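# Model-based reinforcement learning that keeps all of its samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural way to learn a model is to use every transition ever observed. Yet for algorithms that do so, the known bounds on the number of exploratory steps in a discounted Markov decision process with $N$ states are at least quadratic in $N$. MORMAX attains a linear bound by discarding old samples, and Szita and Szepesvári left open whether this is necessary. We show that it is not. MBIE-EB, OIM, and a version of RMAX that never freezes its model all make $\widetilde O(N)$ exploratory steps when they replan from all of their data after every step. For MBIE-EB with capped values, $K$ actions and accuracy $\epsilon$ below an absolute constant, we determine the complexity up to logarithmic factors: it is $NK/(\epsilon^2(1-\gamma)^4)$. With a variance bonus, the same scheme meets the general lower bound $NK/(\epsilon^2(1-\gamma)^3)$, up to logarithmic factors, whenever $\epsilon\le(1-\gamma)^2$. These results follow from a new inequality that bounds how much an empirical model can overfit its own value functions, however its data were collected.

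---

A simple recipe for reinforcement learning (RL) is to count the observed transitions, solve the resulting model with some added optimism, act greedily, and repeat. The recipe is hard to analyze because the same samples are used twice. They determine the value function, and they also estimate its expectation at the next state. The usual remedy is to make the estimate accurate for all value functions at once. This takes order $N$ samples per state-action pair and leads to bounds of order $N^2$.

Szita & Szepesvári (2010) avoided this cost by changing the algorithm. Their MORMAX collects samples in batches, replaces old batches by fresh ones, and rejects updates that would increase its values. They closed with two questions. Is the loss of information really necessary? And can methods such as model-based interval estimation and OIM also be given bounds that are log-linear in $N$?

Here we show that no samples need to be discarded, and that OIM and the exploration-bonus form of interval estimation are log-linear with their update rules unchanged. The reason is that overfitting is limited in total. One state-action pair may overfit badly, but the value functions met during a single run cannot make many pairs do so.

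## 1. Markov decision processes

We consider a finite Markov decision process (MDP) with a set $X$ of $N$ states, a set $A$ of $K$ actions, and discount factor $\gamma\in[0,1)$. We write
$$d=NK,\qquad H=1/(1-\gamma).$$
A state-action pair $i=(x,a)$ has an unknown next-state distribution $P_i$ and an expected reward $R_i\ge0$. As in Szita & Szepesvári (2010), the rewards are known, and so is an upper bound $V_{\max}$ on the optimal value functions $V^*$ and $Q^*$. For rewards in $[0,1]$ we take $V_{\max}=H$.

For a distribution $p$ and a function $f$ on $X$, the mean and variance of $f$ are $pf$ and $\mathrm{Var}_p(f)$. The norm $\|\cdot\|$ is the maximum norm.

### 1.1. Sample complexity of exploration

Let $\mathbb E_t$ denote expectation given the history up to and including the state $x_t$. The value of an algorithm $\mathcal A$ at time $t$ is $V^{\mathcal A}_t=\mathbb E_t\sum_{k\ge0}\gamma^kR_{(x_{t+k},a_{t+k})}$.

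**Definition 1 (Kakade, 2003)** *Step $t$ is non-optimal if $V_t^{\mathcal A}<V^*(x_t)-\epsilon$. A sample complexity bound for $\mathcal A$ is a bound on the total number of non-optimal steps that holds with probability at least $1-\delta$, for every MDP and initial state.*

Throughout, $0<\epsilon\le V_{\max}$, $0<\delta\le1/2$, and
$$s=V_{\max}/\epsilon .$$
In our sample complexity bounds, $\widetilde O$ hides a fixed power of $\log(dHs/\delta)$.

### 1.2. Earlier bounds

**The classical model-based methods.** RMAX (Brafman & Tennenholtz, 2002) has the bound $\widetilde O(N^2KH^3s^3)$ (Li, 2009). For rewards in $[0,1]$, MBIE-EB has the bound $\widetilde O(N^2KH^6/\epsilon^3)$ (Strehl & Littman, 2008). The bound of Szita & Lőrincz (2008) for OIM is cubic in $N$. The bound stated for MORMAX is $\widetilde O(NKH^4s^2)$.

**Later algorithms.** For rewards in $[0,1]$, Lattimore & Hutter (2012) proved the lower bound $\Omega(NKH^3/\epsilon^2)$ and an upper bound that is larger by a factor $\widetilde O(N)$. Pazis et al. (2016) obtained the dependence $H^4/\epsilon^2$ using median-of-means estimates. On the model-free side, Dong et al. (2020) proved $\widetilde O(NKH^7/\epsilon^2)$, and Zhang et al. (2021b) proved $\widetilde O(NKH^{5.5}/\epsilon^2)$. The latter paper also matches the lower bound, but only for $\epsilon\le1/\mathrm{poly}(N,K,H)$. It evaluates the current greedy policy in place of $V_t^{\mathcal A}$.

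**Reusing samples.** When the sample sizes are fixed in advance, the leave-one-out argument of Agarwal et al. (2020) permits full reuse. The closest work on online learning is that of Zhang et al. (2024), who removed the quadratic term from episodic regret bounds by a union bound over the possible evolutions of the visit counts. We borrow this counting idea. Their argument uses doubling batches, and it needs a separate transition kernel at each stage, so that the next value function is computed from independent data. Neither is available here.

## 2. Algorithms that keep their samples

All the algorithms we study have the following form.

> **Algorithm 1** Greedy planning from all samples
>
> **Input:** backup rules $F_i$, threshold $m_0\ge1$, initial value $q$
>
> **repeat**
> 1. For each pair $i$, let $n_i$ be its visit count and $p_i$ the empirical distribution of all its observed successors.
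> 2. Solve $V(x)=\max_aQ(x,a)$, where $Q(i)=q$ if $n_i<m_0$, and $Q(i)=F_i(n_i,p_i,V)$ otherwise.
> 3. Take an action maximizing $Q$ in the current state, and record the next state.

Ties may be broken by any deterministic rule, which may depend on the history. Set
$$\eta=\frac{\epsilon}{500H},\qquad L=\log\frac{16dV_{\max}^2}{\delta\eta^2},\qquad \beta=V_{\max}\sqrt{L/2},$$
$$V_E=V_{\max}+\frac{\beta^2}{\eta},\qquad \alpha_0=\frac1{100\max\{s,H\}}.$$
We consider five instances.

| Algorithm | $F_i(n,p,V)$ | $m_0$ | $q$ |
|---|---|---|---|
| RMAX, never frozen | $\min\{V_{\max},\,R_i+\gamma pV\}$ | $\lceil\beta^2/\eta^2\rceil$ | $V_{\max}$ |
| OIM | $\big(V_E+n(R_i+\gamma pV)\big)/(n+1)$ | $1$ | $V_E$ |
| MBIE-EB | $R_i+\gamma pV+\beta/\sqrt n$ | $1$ | $V_{\max}$ |
| Capped MBIE-EB | $\min\{V_{\max},\,R_i+\gamma pV+\beta/\sqrt n\}$ | $1$ | $V_{\max}$ |
| Variance bonus | $\min\big\{V_{\max},\,R_i+\gamma pV+\frac{\gamma\alpha_0\mathrm{Var}_p(V)}{V_{\max}}+\frac{5LV_{\max}}{\alpha_0n}\big\}$ | $1$ | $V_{\max}$ |

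The second and third rows are the published update rules, run with exact planning and no limit on the number of samples. The first row is RMAX, except that the model of a known pair continues to be updated. The last row uses a monotone variance bonus in the spirit of Zhang et al. (2021a).

**Theorem 1** *Algorithm 1 has the following sample complexity bounds.*

| Algorithm | Bound |
|---|---|
| RMAX, never frozen | $\widetilde O(NK\,H^3s^3)$ |
| OIM | $\widetilde O(NK\,H^4s^3)$ |
| MBIE-EB | $\widetilde O\big(NK(H^2s^2+H^4s^{3/2})\big)$ |
| Capped MBIE-EB | $\widetilde O\big(NK(H^2s^2+H^3s)\big)$ |
| Variance bonus | $\widetilde O\big(NK(Hs^2+H^{5/2}s^{3/2}+H^3s)\big)$ |

The first bound is that of RMAX with $N^2$ replaced by $N$. The third is never worse than the bound stated for MORMAX.

For rewards in $[0,1]$, the last bound is $\widetilde O(NKH^3/\epsilon^2)$ whenever $\epsilon\le H^{-2}$. Thus it matches the lower bound on a range of accuracies that does not depend on $N$ or $K$. The fourth bound is $\widetilde O(NKH^4/\epsilon^2)$ for $\epsilon\le1$, and this is the true rate of that algorithm:

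**Theorem 2** *Let $N\ge1$, $K\ge2$, $V_{\max}=H$ and $\epsilon\le H/100$. There is an MDP with rewards in $[0,1]$ on which capped MBIE-EB makes $\Omega(NKH^4/\epsilon^2)$ non-optimal steps.*

## 3. Proving the bounds

The new part of the proof is Section 3.2. Sections 3.3 and 3.4 combine it with established techniques: the absorption of a relative error of order $1/H$ (Azar et al., 2017), the total variance argument (Lattimore & Hutter, 2012; Azar et al., 2013), and clipped Bellman errors (Zhang et al., 2021b). The only concentration results used without proof are the inequalities of Hoeffding and Bernstein.

### 3.1. Definitions

**The sample table.** Draw independent states $Y_{i,k}\sim P_i$ for all pairs $i$ and all $k\ge1$, and let the $k$th visit to $i$ lead to $Y_{i,k}$. This gives the interaction its correct distribution. Let $\widehat P_{i,n}$ be the empirical distribution of $Y_{i,1},\dots,Y_{i,n}$. It is defined whether or not $i$ is ever visited $n$ times.

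Since $e^y\le1+y+y^2$ for $|y|\le1$, a fixed function $g$ and a real number $\mu$ with $\|\mu g\|\le1$ satisfy
$$\mathbb E\exp\big\{\mu(g(Y_{i,k})-P_ig)-\mu^2P_ig^2\big\}\le1. \tag{1}$$

**Planners.** Let $\overline V=V_E$ for OIM, $\overline V=H(V_{\max}+\beta)$ for uncapped MBIE-EB, and $\overline V=V_{\max}$ otherwise. Because $R_i\le V_{\max}\le V_E/H$, each backup maps $[0,\overline V]^X$ into $[0,\overline V]$. Until Section 3.5, all rewards and values are divided by $\overline V$. Each backup then has the form
$$F_i(n,p,V)=\min\{1,\ r_i(n)+\gamma_nB(p,V)\},\qquad B(p,V)=pV+\alpha\mathrm{Var}_p(V),$$
where $r_i(n)\ge0$, $0\le\gamma_n\le\gamma$, $0\le\alpha\le1/10$, and
$$|r_i(n)-r_i(n')|+|\gamma_n-\gamma_{n'}|\le1-n'/n\qquad(1\le n'\le n). \tag{2}$$
We call any such rule, together with a threshold $m_0\ge1$ and a value $q\in[0,1]$, a *planner*.

In our instances, $\alpha=\alpha_0$ for the variance bonus and $\alpha=0$ otherwise. For OIM, $r_i(n)=(1+nR_i)/(n+1)$ and $\gamma_n=\gamma n/(n+1)$. The left side of (2) is then at most $2(n-n')/((n+1)(n'+1))\le 1-n'/n$.

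In the other cases, $\gamma_n=\gamma$ and $r_i(n)=R_i+c(n)$, where $c(n)$ is the count-based bonus truncated at $1$. The truncation does not change $F_i$. Since $c(n)$ is nonincreasing and $nc(n)$ is nondecreasing, $0\le c(n')-c(n)\le c(n')(1-n'/n)$, which gives (2).

**Comparison.** Let $\mathcal D$ be the convex set of functions with $\max V-\min V\le2$. On $\mathcal D$ the map $B(p,\cdot)$ is monotone, because its partial derivatives are $p(y)(1+2\alpha(V(y)-pV))\ge0$. It also commutes with adding constants. For $V\in[0,1]^X$ we have $B(p,V)\in[0,1]$ and
$$|B(p,V)-B(p',V)|\le\tfrac{1+3\alpha}2\|p-p'\|_1\le\|p-p'\|_1. \tag{3}$$

For any counts $n_i$ and any distributions $p_i$, write step 2 of Algorithm 1 as $V=TV$. On $\mathcal D$, the operator $T$ is monotone and satisfies $T(V+c)\le TV+\gamma c$ for constants $c\ge0$. Hence it is a contraction of $[0,1]^X$ and has a unique fixed point $V$ there. For $W\in\mathcal D$ and $\zeta\ge0$,
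$$TW\le W+\zeta\ \Rightarrow\ V\le W+H\zeta,\qquad TW\ge W-\zeta\ \Rightarrow\ V\ge W-H\zeta. \tag{4}$$
For the first implication, put $c=\max_x(V-W)_+(x)$. Then $V\le T(W+c)\le W+\zeta+\gamma c$, so $c\le H\zeta$. The second is symmetric.

**Count vectors and chains.** For a vector $\mathbf n$ of counts, let $V_{\mathbf n}$ be the fixed point obtained with $n_i=\mathbf n(i)$ and $p_i=\widehat P_{i,\mathbf n(i)}$. A *chain* is a set of count vectors that is totally ordered coordinatewise. The count vectors that occur in any one run form a chain.

### 3.2. The overfitting inequality

The next theorem takes the place of the fresh-sample lemma of Szita & Szepesvári (2010, Lemma 2).

**Theorem 3** *Fix a planner, an integer $m\ge2$, numbers $\lambda,\theta,\delta\in(0,1]$, and a nonrandom function $U:X\to[-1,1]$. Put $\Delta_{\mathbf n}=(V_{\mathbf n}-U)_+$. With probability at least $1-\delta$, the following holds for every chain $\mathcal C\subseteq\{0,\dots,m\}^d$. There are numbers $z_i\ge0$ with*
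$$\sum_iz_i=O\Big(dH\Big(\frac1\lambda+\frac1{\sqrt\theta}\Big)\log^4\frac{2dm}{\theta\delta}\Big)$$
*such that, for all pairs $i$, all $1\le n\le m$ and all $\mathbf n\in\mathcal C$,*
$$\big|(\widehat P_{i,n}-P_i)\Delta_{\mathbf n}\big|\le\lambda P_i\Delta_{\mathbf n}+\theta+\frac{z_i}n. \tag{5}$$

The average of the $z_i$ depends only logarithmically on $N$, even though the chain may be chosen with knowledge of the entire sample table. For example, take $U=0$ and $\lambda=\theta$. Under any behavior policy, at most order $dH/\theta^2$ of the first $m$ steps, up to logarithms, visit a pair at which the model mispredicts its own current value function by more than $3\theta$.

An individual $z_i$ can be of order $N$. Let $P_i$ be uniform on $N-1$ absorbing states with zero reward, and use the planner with no bonus and $m_0=q=1$. Among these states, give positive counts exactly to those in the first $\lfloor (N-1)/2\rfloor$ samples of $i$. Then $V_{\mathbf n}$ has mean $0$ on those samples and true mean at least $1/2$.

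The proof uses two ways of approximating $V_{\mathbf n}$: rounding the counts, and hiding some of the samples.

**Lemma 4** *Suppose that for each $i$, either both $\mathbf n(i)$ and $\mathbf n'(i)$ are below $m_0$, or $\max\{m_0,(1-\tau)\mathbf n(i)\}\le\mathbf n'(i)\le\mathbf n(i)$. Then $\|V_{\mathbf n}-V_{\mathbf n'}\|\le3H\tau$ for every sample table.*

*Proof.* For $n'\le n$ we have $\|\widehat P_{i,n}-\widehat P_{i,n'}\|_1\le2(1-n'/n)$. By (2) and (3), the two operators differ by at most $3\tau$ on $[0,1]^X$. Apply (4). ∎

**Hiding samples.** Fix an integer $b\ge1$ and $\rho\in(0,1/2]$. Hide each sample $(i,k)$ in the *block* $b<k\le2b$ independently with probability $\rho$. Give weight $0$ to hidden samples, weight $1/(1-\rho)$ to the other samples of the block, and weight $1$ to samples outside the block.

Given $\mathbf n$, let $\widetilde p_i$ be the weighted empirical distribution of the first $\mathbf n(i)$ samples of $i$, normalized to total mass one. Let $\widetilde V_{\mathbf n}$ be the fixed point with counts $\mathbf n$ and distributions $\widetilde p_i$. It does not depend on the values of the hidden samples. Hiding is used only in the analysis.

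**Lemma 5** *Fix the sample table, $\mathbf n$, and $\ell\ge1$. If $64H\ell/b\le\kappa\le1$ and $\rho\le\kappa^2b/(6400H\ell)$, then $\|\widetilde V_{\mathbf n}-V_{\mathbf n}\|\le\kappa/2$ with probability at least $1-8de^{-\ell}$ over the hidden set.*

*Proof.* Write $V=V_{\mathbf n}$, $u=\kappa/4$, and
$$\chi(v)=v(2-v),\qquad\phi_\pm(v)=v\pm u\chi(v),\qquad W_\pm=\phi_\pm\circ V.$$
On $[0,1]$ we have $1\le\phi_+'\le1+2u$ and $1-2u\le\phi_-'\le1$. We show that $W_+$ and $W_-$ satisfy the hypotheses of (4) for the operator $\widetilde T$ that defines $\widetilde V_{\mathbf n}$.

Fix a pair $i$ with $n=\mathbf n(i)\ge m_0$, and put $p=\widehat P_{i,n}$, $\widetilde p=\widetilde p_i$ and $\sigma^2=\mathrm{Var}_p(V)$. Then
$$pW_\pm=\phi_\pm(pV)\mp u\sigma^2,\qquad|\mathrm{Var}_p(W_\pm)-\sigma^2|\le5u\sigma^2.$$
The derivative bounds also give $\phi_+(B(p,V))\ge\phi_+(pV)+\alpha\sigma^2$ and $\phi_-(B(p,V))\le\phi_-(pV)+\alpha\sigma^2$. As $\alpha\le1/10$, it follows that
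$$B(p,W_+)\le\phi_+(B(p,V))-\frac{u\sigma^2}2,\qquad B(p,W_-)\ge\phi_-(B(p,V))+\frac{u\sigma^2}2. \tag{6}$$

If $n\le b$, then $\widetilde p=p$. Otherwise at least half of the first $n$ samples lie outside the block, so the weights $w_1,\dots,w_n$ sum to at least $n/2$. For any function $h$,
$$(\widetilde p-p)h=\frac{\sum_{k\le n}(w_k-1)(h(Y_{i,k})-ph)}{\sum_{k\le n}w_k}.$$
Suppose that $h$ is a fixed $4$-Lipschitz function of $V$. The terms of the numerator are independent, centered and bounded by $4$, and their variances sum to at most $32\rho n\sigma^2$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|(\widetilde p-p)h|\le16\sigma\sqrt{\rho\ell/b}+6\ell/b.$$
Apply this at every pair to the four functions $h_\pm=W_\pm-pW_\pm$ and $h_\pm^2$. They qualify because $h_\pm$ is $3/2$-Lipschitz in $V$ and $\|h_\pm\|\le5/4$. The total failure probability is at most $8de^{-\ell}$.

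We have the identity
$$B(\widetilde p,W_\pm)-B(p,W_\pm)=\widetilde ph_\pm+\alpha\big[(\widetilde p-p)h_\pm^2-(\widetilde ph_\pm)^2\big],$$
in which $\widetilde ph_\pm=(\widetilde p-p)h_\pm$. Therefore
$$|B(\widetilde p,W_\pm)-B(p,W_\pm)|\le20\sigma\sqrt{\frac{\rho\ell}b}+\frac{8\ell}b\le\frac{u\sigma^2}2+\zeta,\qquad\zeta=\frac{200\rho\ell}{ub}+\frac{8\ell}b.$$
Together with (6), this gives
$$B(\widetilde p,W_+)\le\phi_+(B(p,V))+\zeta,\qquad B(\widetilde p,W_-)\ge\phi_-(B(p,V))-\zeta.$$

The function $\chi$ is increasing and concave on $[0,1]$, and $\chi(0)=0$. Thus $\gamma_n\chi(v)\le\chi(\min\{1,r_i(n)+\gamma_nv\})$, and so
$$F_i(n,\widetilde p,W_+)\le\phi_+(F_i(n,p,V))+\zeta,\qquad F_i(n,\widetilde p,W_-)\ge\phi_-(F_i(n,p,V))-\zeta.$$
For pairs below the threshold, $\phi_-(q)\le q\le\phi_+(q)$. The increasing functions $\phi_\pm$ commute with the maximum over actions, so $\widetilde TW_+\le W_++\zeta$ and $\widetilde TW_-\ge W_--\zeta$. By (4),
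$$\|\widetilde V_{\mathbf n}-V\|\le u+H\zeta\le\kappa/4+\kappa/8+\kappa/8.\qquad∎$$

*Proof of Theorem 3.* We approximate the value functions at successively finer precisions. A finer approximation needs a longer description of the counts and allows fewer samples to be hidden, but it also differs less from the previous one. The use of nested hidden sets is related to the stability arguments of Feldman & Vondrák (2019) and Bousquet et al. (2020).

Let $\ell=C\log(2dm/(\theta\delta))$, where $C$ is a sufficiently large absolute constant.

**Reduction to one block.** Fix $b\in\{1,2,4,\dots\}$ with $b<m$, and a sign $\omega\in\{-1,1\}$. A *query* assigns to each pair $i$ an endpoint $k_i\in\{b,\dots,2b\}$ and a vector $\mathbf n_i\in\{0,\dots,m\}^d$, such that these vectors form a chain. Put $S=\{(i,k):b<k\le k_i\}$ and $f_i=\Delta_{\mathbf n_i}$, so that $0\le f_i\le2$. For a family of functions $g=(g_i)$, define
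$$D(g)=\omega\sum_{(i,k)\in S}\big(g_i(Y_{i,k})-P_ig_i\big),\qquad\Pi(g)=\sum_{(i,k)\in S}P_ig_i.$$
We will show that with probability at least $1-\delta$, for all $b$, $\omega$ and all queries,
$$D(f)\le\lambda\Pi(f)+\theta|S|+O\big(dH\ell^3(\lambda^{-1}+\theta^{-1/2})\big). \tag{7}$$

This suffices. Given a chain $\mathcal C$, let
$$z_{i,b,\omega}=\max_{b\le k'\le2b,\ \mathbf n\in\mathcal C}\ \sum_{k=b+1}^{k'}\Big[\omega\big(\Delta_{\mathbf n}(Y_{i,k})-P_i\Delta_{\mathbf n}\big)-\lambda P_i\Delta_{\mathbf n}-\theta\Big]\ge0.$$
The maximizers form a query, so (7) bounds $\sum_iz_{i,b,\omega}$. The set $\{2,\dots,n\}$ is a disjoint union of initial segments of blocks, and the first sample contributes at most $2$. Hence $z_i=2+\sum_{b,\omega}z_{i,b,\omega}$ satisfies (5). There are $O(\ell)$ blocks, which gives the stated bound on $\sum_iz_i$.

**The precisions.** Put
$$\kappa_j=2^{-j-1},\qquad\kappa_*=\max\Big\{\frac\theta{30},\frac{64H\ell}{b\sqrt\theta}\Big\}.$$
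Since $|S|\le db$,
$$30\kappa_*|S|\le\theta|S|+O(dH\ell/\sqrt\theta). \tag{8}$$
If $\kappa_*>1/4$, then (7) follows from $D(f)\le2|S|$ and (8). Otherwise let $J\ge1$ be the largest index with $\kappa_J\ge\kappa_*$. Then $\kappa_J<2\kappa_*$ and $J\le\log_2(30/\theta)$. For $1\le j\le J$, set
$$\rho_j=\min\Big\{\frac12,\frac{\kappa_j^2b}{6400H\ell}\Big\}\ge\frac{\kappa_*}{100}.$$

Give every sample of the block an independent uniform label in $[0,1]$. Let $E_j$ consist of the samples with label at most $\rho_j$, so that $E_1\supseteq\dots\supseteq E_J$. We write $\mathbb E'$ for expectation over the labels alone. Define $D_j$ and $\Pi_j$ like $D$ and $\Pi$, but summing over $S\cap E_j$ and dividing by $\rho_j$.

**The approximations.** Let $\tau_j=\kappa_j/(6H)$. Let $\Gamma_j$ consist of $0$ and of the numbers $\lceil m_0(1+\tau_j)^k\rceil$, $k\ge0$, that are at most $m$. Then $|\Gamma_j|=O(H\ell/\kappa_j)$. Let $[\mathbf n]_j$ be $\mathbf n$ with each coordinate rounded down to $\Gamma_j$. By Lemma 4,
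$$\|V_{\mathbf n}-V_{[\mathbf n]_j}\|\le\kappa_j/2. \tag{9}$$
Let $\widetilde V_i^j$ be the value function computed with counts $[\mathbf n_i]_j$ and hidden set $E_j$. Put $f_i^0=0$ and, for $1\le j\le J$,
$$f_i^j=(\widetilde V_i^j-U-3\kappa_j)_+,\qquad g_i^j=\min\{6\kappa_j,\ (f_i^j-f_i^{j-1})_+\}.$$
The hidden sets are nested, so given the labels, $g^j$ does not depend on the samples in $E_j$.

**Counting descriptions.** The set $S$ and the family $g^j$ depend on the query only through its *description* $(k_i,[\mathbf n_i]_j,[\mathbf n_i]_{j-1})_i$. To specify a description, first list the pairs in an order in which the $\mathbf n_i$ are nondecreasing. Each coordinate of $[\mathbf n_i]_j$ then forms a nondecreasing sequence of length $d$ in $\Gamma_j$, and such a sequence is determined by its multiplicities. The number of descriptions is therefore at most
$$(b+1)^d\,d!\,(d+1)^{d(|\Gamma_j|+|\Gamma_{j-1}|)}\le e^{\Lambda_j-\ell},\qquad\text{with }\Lambda_j=O(dH\ell^2/\kappa_j).$$

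**Concentration on the hidden samples.** Put
$$\mu_j=\frac\lambda{12\kappa_j}+\frac{\kappa_*}{36J\kappa_j^2}.$$
Then $\|\mu_jg_i^j\|\le1$ and
$$\mu_j(g_i^j)^2\le\lambda g_i^j+\kappa_*/J. \tag{10}$$
Let $\Xi_j$ be the maximum over all queries of $\rho_j\mu_j\big[D_j(g^j)-\mu_j\Pi_j((g^j)^2)\big]$. For a fixed description, condition on the labels and on the samples outside $E_j$, and apply (1) to each sample in $S\cap E_j$. Summing over descriptions gives $\mathbb Ee^{\Xi_j}\le e^{\Lambda_j-\ell}$.

By Jensen's inequality, the same bound holds for $\mathbb E\exp(\mathbb E'\Xi_j)$. By Markov's inequality, $\mathbb E'\Xi_j\le\Lambda_j$ except with probability $e^{-\ell}$ over the sample table. The union of these failure events over $b$, $\omega$ and $j$ has probability at most $\delta$.

Fix a table outside this union, and fix any query. From now on only the labels are random. For each $j$,
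$$\mathbb E'D_j(g^j)\le\mu_j\,\mathbb E'\Pi_j((g^j)^2)+\frac{\Lambda_j}{\rho_j\mu_j}. \tag{11}$$

**Adding up the precisions.** Given $E_1,\dots,E_j$, the family $g^j$ is determined, and each element of $E_j$ lies in $E_J$ with probability $\rho_J/\rho_j$. So $D_j$ and $\Pi_j$ may be replaced in (11) by $D_J$ and $\Pi_J$. Put $g=\sum_jg^j$. Summing over $j$, and using (10) and $\mathbb E'\Pi_J(1)=|S|$, we get
$$\mathbb E'D_J(g)\le\lambda\,\mathbb E'\Pi_J(g)+\kappa_*|S|+\sum_j\frac{\Lambda_j}{\rho_j\mu_j}. \tag{12}$$

By Lemma 5 and (9), except with probability $8d^2Je^{-\ell}$ over the labels, we have $\|\widetilde V_i^j-V_{\mathbf n_i}\|\le\kappa_j$ for all $i$ and $1\le j\le J$. In that case
$$(f_i-4\kappa_j)_+\le f_i^j\le(f_i-2\kappa_j)_+\qquad(0\le j\le J).$$
This implies $0\le f_i^j-f_i^{j-1}\le6\kappa_j$, so the sum defining $g$ telescopes to $f^J$. Thus $h=\max_i\|f_i-g_i\|$ is at most $8\kappa_*$.

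For all labels, $h\le3$ and $\Pi_J(1)\le|S|/\rho_J$. Since $\rho_J\ge\kappa_*/100$ and $\kappa_*\ge\theta/30$, our choice of $\ell$ gives
$$\mathbb E'[h\,\Pi_J(1)]\le8\kappa_*|S|+24d^2Je^{-\ell}|S|/\rho_J\le9\kappa_*|S|.$$
Now $|D_J(f-g)|\le2h\Pi_J(1)$ and $|\Pi_J(f-g)|\le h\Pi_J(1)$. The family $f$ does not depend on the labels, so $\mathbb E'D_J(f)=D(f)$ and $\mathbb E'\Pi_J(f)=\Pi(f)$. Hence (12) yields
$$D(f)\le\lambda\Pi(f)+28\kappa_*|S|+\sum_j\frac{\Lambda_j}{\rho_j\mu_j}.$$

It remains to bound the last sum. A term with $\rho_j=1/2$ is at most $24\kappa_j\Lambda_j/\lambda=O(dH\ell^2/\lambda)$, and there are $O(\ell)$ such terms. For the others we use the second summand of $\mu_j$, which gives $\rho_j\mu_j=\Omega(b\kappa_*/(H\ell^2))$. As $\sum_j1/\kappa_j\le2/\kappa_*$, they add up to
$$O\Big(\frac{dH^2\ell^4}{b\kappa_*^2}\Big)=O\Big(\frac{dH\ell^3}{\sqrt\theta}\Big).$$
Here we multiplied the two lower bounds on $\kappa_*$ to get $b\kappa_*^2\ge2H\ell\sqrt\theta$. With (8), this proves (7). ∎

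### 3.3. The total Bellman error

We return to the five algorithms. Put
$$\epsilon_1=\epsilon/\overline V,\qquad\beta_1=\beta/\overline V,\qquad\theta=\eta/\overline V=\frac{\epsilon_1}{500H},\qquad\sigma_i^2=\mathrm{Var}_{P_i}(V^*).$$
In all five cases, $\alpha\le\min\{\epsilon_1,1/H\}/100$. Let $G=0$ for RMAX, $G=2$ for OIM, $G=\beta_1^2/\theta$ for both forms of MBIE-EB, and $G=10L/\alpha$ for the variance bonus. The definitions give
$$|r_i(n)-R_i|\le\sqrt{G/n},\qquad0\le\gamma-\gamma_n\le1/n. \tag{13}$$

**Lemma 6** *With probability at least $1-\delta/4$, for all $i$ and $n\ge m_0$, writing $p=\widehat P_{i,n}$,*
$$F_i(n,p,V^*)\ge Q^*(i)-2\theta, \tag{14}$$
$$r_i(n)+\gamma_npV^*+2\alpha\mathrm{Var}_p(V^*)\le Q^*(i)+4\alpha\sigma_i^2+2\theta+G/n. \tag{15}$$

*Proof.* Let $w=V^*-P_iV^*$. First suppose that $\alpha=0$. By Hoeffding's inequality, the bound $|pw|\le\beta_1/\sqrt n+\theta$ fails with probability at most $2\exp(-L-2n\eta^2/V_{\max}^2)$. These probabilities sum over $i$ and $n$ to less than $\delta/4$. Suppose that the bound always holds.

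- For RMAX, both claims follow from $\beta_1/\sqrt{m_0}\le\theta$.
- For MBIE-EB, the bonus gives (14), and $2\beta_1/\sqrt n\le\theta+G/n$ gives (15). If the bonus is truncated, then $F_i=1$ and (14) is immediate.
- For OIM, the backup minus $Q^*(i)$ equals $(1-Q^*(i)+\gamma n\,pw)/(n+1)$. Both claims follow from $\beta_1^2/\theta\le1-Q^*(i)\le1$ and $n|pw|\le2n\theta+\beta_1^2/\theta$.

For the variance bonus, put $v=L+n\theta^2$. Apply (1) and Markov's inequality to $w$ with $\mu=\pm\alpha/4$, and to $w^2$ with $\mu=\pm1/2$. Except with total probability $4de^{-L}/\theta^2=\delta/4$, for all $i$ and $n$,
$$|pw|\le\frac{\alpha\sigma_i^2}4+\frac{4v}{\alpha n},\qquad|pw^2-\sigma_i^2|\le\frac{\sigma_i^2}2+\frac{2v}n.$$
Since $pw^2-|pw|\le\mathrm{Var}_p(V^*)\le pw^2$, we obtain
$$pw+\alpha\mathrm{Var}_p(V^*)\ge-\frac{5v}{\alpha n},\qquad|pw|+2\alpha\mathrm{Var}_p(V^*)\le4\alpha\sigma_i^2+\frac{5v}{\alpha n}.$$
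Finally, $\alpha\ge5\theta$, so $5v/(\alpha n)\le5L/(\alpha n)+\theta$. Both claims follow. ∎

**Optimism.** Let $\mathbf n_t$ be the count vector before step $t$, and put
$$V_t=V_{\mathbf n_t},\qquad U=V^*-2H\theta,\qquad\Delta_t=(V_t-U)_+.$$
On the event of Lemma 6, inequalities (14), $q\ge Q^*$ and (4) give $V_t\ge U$. Hence $V_t=V^*+\Delta_t-2H\theta$ for all $t$.

**Large counts.** Choose $m\ge\max\{m_0,(G+4H)/\theta\}$ so large that $\sqrt{G/m}+1/m\le\theta/(4H)$ and, with probability at least $1-\delta/4$,
$$\|\widehat P_{i,n}-P_i\|_1\le\theta/(4H)\qquad\text{for all }i\text{ and all }n\ge m. \tag{16}$$
By Hoeffding's inequality applied to each coordinate, $m$ can be taken polynomial in $d,H,s$ and $1/\delta$. It will enter the bounds only through its logarithm.

By (3), (13) and (16), the backups at any two counts $n,n'\ge m$ differ by at most $\theta/H$ on $[0,1]^X$. So (4) gives $\|V_t-V_{\mathbf n_t\wedge m}\|\le\theta$, where the minimum is coordinatewise.

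Apply Theorem 3 with $\lambda=1/(4H)$ and failure probability $\delta/4$ to the chain $\{\mathbf n_t\wedge m:t\ge0\}$. Use (16) for $n>m$. For all $t$, $i$ and $n\ge1$ we get
$$\widehat P_{i,n}\Delta_t\le(1+\lambda)P_i\Delta_t+4\theta+\mathbb I\{n\le m\}\,z_i/n. \tag{17}$$
Let $\mathcal G$ be the intersection of the events of Lemma 6, (16) and Theorem 3. Its probability is at least $1-3\delta/4$.

**One step.** Let $i=i_t=(x_t,a_t)$, $n=\mathbf n_t(i)$, $p=\widehat P_{i,n}$ and $\mathrm{gap}_t=V^*(x_t)-Q^*(i)\ge0$. Suppose that $\mathcal G$ holds and $n\ge m_0$. The action is greedy, so $V_t(x_t)\le r_i(n)+\gamma_nB(p,V_t)$. Also, $\mathrm{Var}_p(V_t)\le2\mathrm{Var}_p(V^*)+4p\Delta_t$.

Substitute $V_t=V^*+\Delta_t-2H\theta$, and use (15) and $2H\theta(1-\gamma_n)\le2\theta+1/n$. This gives
$$\mathrm{gap}_t+\Delta_t(x_t)\le\gamma(1+4\alpha)\,p\Delta_t+4\alpha\sigma_i^2+4\theta+\frac{G+1}n. \tag{18}$$
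Put $\bar\gamma=(1+\gamma)/2$, and note that $\gamma(1+4\alpha)(1+\lambda)\le\bar\gamma$. By Lemma 4, whatever the next state is, $\|\Delta_{t+1}-\Delta_t\|\le3H/n$. Therefore
$$P_i\Delta_t\le\mathbb E_t\Delta_{t+1}(x_{t+1})+3H/n. \tag{19}$$

**Summing the errors.** On the whole probability space, define
$$\xi_t=\Big(\mathrm{gap}_t+\Delta_t(x_t)-\bar\gamma\,\mathbb E_t\Delta_{t+1}(x_{t+1})-4\alpha\sigma_{i_t}^2-9\theta\Big)_+.$$
This quantity is determined by the history at time $t$, and it lies in $[0,3]$. On $\mathcal G$, inequalities (17)–(19) give $\xi_t\le(G+4H+z_i)/n$ when $m_0\le n\le m$. They give $\xi_t=0$ when $n>m$, because then $(G+4H)/n\le\theta$. Each pair is visited at most once with each count. Thus, on $\mathcal G$,
$$\sum_t\xi_t\le Z\quad\text{for a nonrandom}\quad Z=\widetilde O\Big(d\big(m_0+G+H^2+H/\sqrt\theta\big)\Big). \tag{20}$$

### 3.4. Counting the non-optimal steps

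**The total variance.** For $i=(x,a)$ we have $1\ge V^*(x)\ge\gamma P_iV^*\ge0$, so
$$\sigma_i^2\le\big[P_i(V^*)^2-V^*(x)^2\big]+2\big[V^*(x)-\gamma P_iV^*\big].$$
Sum along the trajectory with weights $\bar\gamma^k$ and take expectations. The first term contributes at most $1$. The second contributes at most $2\big(1+(\bar\gamma-\gamma)/(1-\bar\gamma)\big)=4$. Hence $\mathbb E_t\sum_k\bar\gamma^k\sigma^2_{i_{t+k}}\le5$.

**A non-optimal step has a large expected future error.** Telescoping gives $V^*(x_t)-V_t^{\mathcal A}=\mathbb E_t\sum_k\gamma^k\mathrm{gap}_{t+k}$. Increase $\gamma$ to $\bar\gamma$ and use the definition of $\xi$. The terms involving $\Delta$ telescope to $-\Delta_t(x_t)\le0$, so
$$V^*(x_t)-V_t^{\mathcal A}\le\mathbb E_t\sum_k\bar\gamma^k\xi_{t+k}+20\alpha+18H\theta\le\mathbb E_t\sum_k\bar\gamma^k\xi_{t+k}+\frac{\epsilon_1}2. \tag{21}$$
This inequality does not assume $\mathcal G$.

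**Stopping.** The expectation in (21) includes futures on which (20) fails. To handle them, let $t^*$ be the first time $t$ with $\sum_{k\le t}\xi_k>Z$, and put
$$\xi_t'=\xi_t\,\mathbb I\{t<t^*\}+6H\,\mathbb I\{t=t^*\},\qquad\Phi_t=\mathbb E_t\sum_k\bar\gamma^k\xi'_{t+k}.$$
Since $\xi\le3$ and $3/(1-\bar\gamma)=6H$, the expectation in (21) is at most $\Phi_t$ on the event $\{t\le t^*\}$. On $\mathcal G$ we have $t^*=\infty$, so every non-optimal step has $\Phi_t>\epsilon_1/2$.

On every trajectory, $\sum_t\xi_t'\le Z+6H$. Hence, for all $t$,
$$\mathbb E_t\sum_{t'\ge t}\Phi_{t'}\le Z',\qquad\text{where }Z'=2H(Z+6H).$$
We now use the standard moment argument for increasing processes. Conditioning successively, starting from the last factor,
$$\mathbb E\Big(\sum_t\Phi_t\Big)^k\le k!\ \mathbb E\sum_{t_1\le\dots\le t_k}\Phi_{t_1}\cdots\Phi_{t_k}\le k!\,(Z')^k.$$
So $\mathbb E\exp\big(\sum_t\Phi_t/(2Z')\big)\le2$, and $\sum_t\Phi_t\le2Z'\log(8/\delta)$ except with probability $\delta/4$.

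With probability at least $1-\delta$, the number of non-optimal steps is therefore at most
$$\frac{4Z'\log(8/\delta)}{\epsilon_1}=\widetilde O\bigg(\frac{dH}{\epsilon_1}\Big(m_0+G+H^2+\frac{H^{3/2}}{\sqrt{\epsilon_1}}\Big)\bigg). \tag{22}$$

**Substituting the parameters.** Up to constant and logarithmic factors, they are as follows.

| Algorithm | $1/\epsilon_1$ | $(m_0+G)/\epsilon_1$ |
|---|---|---|
| RMAX, never frozen | $s$ | $H^2s^3$ |
| OIM | $Hs^2$ | $Hs^2$ |
| MBIE-EB | $Hs$ | $Hs^2$ |
| Capped MBIE-EB | $s$ | $Hs^2$ |
| Variance bonus | $s$ | $s^2+Hs$ |

Inserting these in (22) gives the five bounds. For capped MBIE-EB, the term $H^{5/2}s^{3/2}$ can be dropped because it is the geometric mean of $H^2s^2$ and $H^3s$. This proves Theorem 1. ∎

### 3.5. The lower bound for MBIE-EB

We use the original units again. Arrange the states in a cycle, and let every action move to the next state. Action 1 has reward $1/2$. All other actions have reward $1/2-u$, where $u=10\epsilon/H\le1/10$. The run is deterministic. Put
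$$n_*=\lfloor\beta^2/(4u^2)\rfloor,\qquad v=Kn_*,\qquad T_0=Nv.$$
Since $\beta\ge H$, we have $n_*\ge24H$ and $T_0=\Omega(NKH^4/\epsilon^2)$. Each state is visited $v$ times in the first $T_0$ steps.

**The best action is not used too often.** Suppose that action 1 is used in more than $3v/4$ of these visits to some state. Just before the last such use, its count satisfies $n_1\ge11v/16\ge\beta^2/(4u^2)$. Its backup before capping is therefore at most $1/2+2u+\gamma H<H$.

Some other action $a$ has count $n_a<v/(4(K-1))\le\min\{v/4,n_*/2\}$. If $n_a=0$, its value is $H$. Otherwise $n_a/n_1\le4/11$, and
$$\frac\beta{\sqrt{n_a}}-\frac\beta{\sqrt{n_1}}\ge\frac{0.39\,\beta}{\sqrt{n_*/2}}>u.$$
In both cases $a$ has a strictly larger value than action 1, a contradiction.

**Counting.** At least $T_0/4$ of the first $T_0$ actions thus lose $u$ each. The loss at time $t$ is
$$V^*(x_t)-V_t^{\mathcal A}=u\sum_k\gamma^k\,\mathbb I\{a_{t+k}\ne1\}\le10\epsilon.$$
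Its sum over $t<T_0$ is at least
$$uH\sum_{t<T_0}\mathbb I\{a_t\ne1\}(1-\gamma^{t+1})\ge uH(T_0/4-H)\ge2\epsilon T_0.$$
So the loss exceeds $\epsilon$ at no fewer than $T_0/10$ steps. This proves Theorem 2. ∎

## 4. Discussion

Fresh batches, monotone values and infrequent updates are all unnecessary for sample complexity linear in $N$. Two weaker properties take their place. Visit counts only increase, so their history has a short approximate description. And the solution of an empirical MDP changes little when a random part of its data is hidden. The proof can therefore set samples aside without the algorithm having to do so.

Theorem 3 makes no assumption on how actions are chosen. It applies equally to data logged by another adaptive agent.

We assumed known rewards and exact planning, and we did not optimize constants or logarithms, including those in $1/\delta$. The version of MBIE based on $\ell_1$ confidence sets is not covered, since a factor $\sqrt N$ is built into its confidence radius. Nor is the original RMAX, whose frozen estimates cannot be corrected by later visits. Finally, our analysis shows the variance bonus to be optimal only for $\epsilon\le(1-\gamma)^2$. We do not know whether replanning from all samples after every step is optimal at every accuracy.
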